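\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ob}{\mathbb{O}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Fhat}{\widehat{\mathbb{F}}^{\star}}
\newcommand{\ball}[1]{\mathcal{B}_{#1,\Ob}(\Fhat)}
\newcommand{\gn}{g^*_{\rm noise}}
\newcommand{\gp}{\overline{g}_{\rm noise}}

\title{\bf Why Is Noisy-Data DRO Less Conservative?\\ A Short Proof by Conditional Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

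\begin{document}
\maketitle

\begin{abstract}
Modeling the noise in a dataset can raise the value guaranteed by distributionally robust optimization (DRO). The dominance theorem of Hsieh and Gan asserts this for Wasserstein ambiguity sets and mean-preserving noise. Their proof first converts the noisy-data model into a convex program through a minimax theorem on a space of measures. We give a proof that needs no such conversion: condition the data on the latent variable and apply Jensen's inequality twice. The conversion is in fact not exact, so the theorem contains two separate claims. The claim about the program holds for all data. The claim about the model holds when the samples lie in the latent support, but it can fail otherwise. Our proof covers exactly the datasets for which it holds for every noise and utility. For all other datasets, the same argument gives a sharp correction to the radius.
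\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Distributionally Robust Optimization, Noisy Data, Wasserstein Distance, Jensen's Inequality}

\section{Introduction}

Consider a decision $w$ that earns the concave utility $U(\langle w,X\rangle)$, where the distribution of the random vector $X$ is unknown and every available sample of $X$ is corrupted by noise. Distributionally robust optimization (DRO) evaluates $w$ by its lowest expected utility over a set of distributions compatible with the samples. There are two natural choices of this set. $(i)$ \emph{Direct DRO} ignores the noise and uses a Wasserstein ball around the empirical distribution, as in \cite{MEK}. $(ii)$ \emph{Noisy-data DRO} admits a latent distribution when its noisy version is close to the empirical distribution. The second choice was studied by \cite{Farokhi} for the total variation distance and by \cite{HG} for the Wasserstein distance; see \cite{VanParys} for a related entropic formulation.

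The central result of \cite{HG}, their Theorem~4.2, states that under mean-preserving noise the optimal value of noisy-data DRO is at least that of direct DRO. Their proof, the only one we know of, has two stages. The first, their Lemma~4.1, rewrites the noisy-data model as a convex program. It uses a decomposition of couplings, a Lagrangian, weak$^*$ compactness, Sion's minimax theorem, and a reduction to Dirac measures. The second compares this program with the direct one by Jensen's inequality.

This paper removes the first stage. Doing so also repairs the proof, because the model and the program can have different values. A comparison of the two programs therefore does not establish dominance for the model, which is the object of the statistical guarantees in \cite[Section~3]{HG}.

Our argument draws on three earlier ideas. Using Jensen's inequality for the norm to remove mean-preserving noise is the second stage of \cite{HG}. Replacing one side of a coupling by its conditional mean comes from the barycentric transport costs of \cite{GRST}, which build on work of Marton; our main chain of inequalities follows the easy direction of their duality theorem. Finally, for a box support and the $\ell_1$-norm, each coordinate of a worst-case scenario can be taken to be a sample coordinate or an endpoint of the box. This is familiar in two-stage DRO, e.g., see \cite{Gamboa,Byeon,ChoYang}, and our one lemma is a variant of that observation. None of these results is invoked in the proofs.

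\subsection{Contributions of the Paper}
$(i)$ We prove the dominance theorem from the definitions, with no minimax theorem, strong duality, or compactness argument for measures. The noise need not be additive, and the utility need not be monotone. For the program, the proof is the one-line comparison of \cite{HG}; our contribution is the proof for the model. $(ii)$ The latter needs a condition on the location of the samples, which is absent from their statement. We show that no proof can avoid it: every dataset violating it gives a counterexample, unless the latent support is a single point. $(iii)$ We extend the argument to arbitrary samples and biased noise.

\textit{Paper Organization.}
Section~\ref{sec:prelim} defines the optimal values to be compared. Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} computes all the values for a family of two-sample datasets. The proof of the dominance theorem occupies Appendix~\ref{app:main} and is independent of the later results.

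\subsection{Notations}
The symbol $\|\cdot\|$ stands for the $\ell_1$-norm on $\R^n$, and $t_+:=\max\{t,0\}$. We write $\mathcal{M}(S)$ for the Borel probability measures on $S$ and $\delta_x$ for the unit mass at $x$. The Wasserstein distance $d(\F,\F')$ is the minimum of $\E\|Z-Z'\|$ over all couplings of $Z\sim\F$ and $Z'\sim\F'$. An infimum over the empty set is $+\infty$. All random vectors below are bounded.

\section{Preliminaries}\label{sec:prelim}
This section recalls the setting of \cite{HG}.

\subsection{Noisy Data}
The latent vector $X$ takes values in a box $\X:=\prod_{i=1}^n[l_i,u_i]$. Given $X=x$, its noisy version $X^\star$ has distribution $\Ob(\cdot\mid x)$, where $\Ob$ is a Markov kernel into a compact convex set $\X^\star\supseteq\X$. The noise is \emph{mean-preserving} if
\[
\int x^\star\,d\Ob(x^\star\mid x)=x\qquad\text{for all }x\in\X.
\]
An example is the additive model $X^\star=X+E$, with $E$ centered and independent of $X$. The observed samples are $y_1,\dots,y_N\in\X^\star$, with empirical distribution $\Fhat:=\frac1N\sum_{j=1}^N\delta_{y_j}$. Throughout, $Y$ denotes a random vector with distribution $\Fhat$.

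\subsection{DRO Problems with Noisy Data}
Fix a nonempty decision set $\W\subseteq\R^n$, a concave function $U:\R\to\R$, and a radius $\varepsilon>0$.

\begin{problem}[Noisy-Data DRO]
With $T_\Ob(\F):=\int\Ob(\cdot\mid x)\,d\F(x)$, let
\[
\ball{\varepsilon}:=\{\F\in\mathcal{M}(\X): d(T_\Ob(\F),\Fhat)\le\varepsilon\}.
\]
The value of the noisy-data model is
\begin{equation}\label{eq:model}
\gn(\varepsilon):=\sup_{w\in\W}\ \inf_{\F\in\ball{\varepsilon}}\E^{\F}[U(\langle w,X\rangle)].
\end{equation}
\end{problem}

\begin{problem}[Direct DRO]
For $w\in\W$, $\lambda\ge0$, and $y\in\R^n$, define the \emph{envelope}
\begin{equation}\label{eq:envelope}
h_{w,\lambda}(y):=\inf_{x\in\X}\big\{U(\langle w,x\rangle)+\lambda\|x-y\|\big\}.
\end{equation}
The value of the direct model is
\begin{equation}\label{eq:direct}
g^*(\varepsilon):=\sup_{w\in\W,\ \lambda\ge0}\big\{\E[h_{w,\lambda}(Y)]-\lambda\varepsilon\big\}.
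\end{equation}
\end{problem}

\begin{problem}[Noisy-Data Program]
The value $\gp(\varepsilon)$ is defined by \eqref{eq:envelope}--\eqref{eq:direct} with the cost $\|x-y\|$ replaced by $\int\|x^\star-y\|\,d\Ob(x^\star\mid x)$.
\end{problem}

\begin{remark}[Model and Program]\label{rem:gap}
These are problems (5), (9), and (8) of \cite{HG}, respectively, with the auxiliary variables $a_j$ set to their largest feasible values. That paper uses one symbol for $\gn$ and $\gp$, since its Lemma~4.1 asserts that they are equal. However, the step $G_j^\star=T_\Ob(\alpha_j)$ in the proof of that lemma keeps only the couplings in which $X^\star$ and $Y$ are conditionally independent given $X$. Section~\ref{sec:examples} shows that the two values can differ, so we treat both.
\end{remark}

\section{Dominance Analysis}\label{sec:main}
This section first states the dominance theorem and then determines its limits.

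\subsection{Comparison of Optimal Values}\label{sec:comparison}

\begin{definition}[Cell]
A \emph{cell} is a product $I_1\times\dots\times I_n$ in which each $I_i$ is one of $(-\infty,l_i]$, $[l_i,u_i]$, and $[u_i,\infty)$. In particular, $\X$ is a cell.
\end{definition}

\begin{lemma}[Concavity of the Envelope]\label{lem:concave}
The function $h_{w,\lambda}$ is concave on every cell.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{theorem}[Dominance of Optimal Values]\label{thm:main}
Let the noise be mean-preserving and let $\varepsilon>0$.

$(i)$ For all samples, $\gp(\varepsilon)\ge g^*(\varepsilon)$.

$(ii)$ If the samples lie in $\X$, or more generally in a common cell, then $\gn(\varepsilon)\ge g^*(\varepsilon)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Idea of the Proof]
Membership in $\ball{\varepsilon}$ puts the data $Y$ within mean distance $\varepsilon$ of $X^\star$, although $Y$ may be far from $X$. Conditioning on $X$ averages out the noise, so $\E[Y\mid X]$ is within mean distance $\varepsilon$ of $X$. By Lemma~\ref{lem:concave}, this averaging can only increase the expected envelope.
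\end{remark}

\begin{remark}[Price of Ambiguity]
The price of ambiguity of a value $g$ is $1-g/\mathrm{SYSTEM}$, where $\mathrm{SYSTEM}:=\sup_{w\in\W}\E[U(\langle w,Y\rangle)]$ is assumed positive and finite. It decreases in $g$, so each part of Theorem~\ref{thm:main} gives the corresponding price comparison of \cite[Lemma~4.2$(ii)$]{HG}.
\end{remark}

\subsection{Samples outside the Latent Support}\label{sec:outside}
Let $\pi(y)$ be the point of $\X$ obtained by clipping the $i$th coordinate of $y$ to $[l_i,u_i]$ for each $i$. The mean distance from the samples to $\X$ is then
\[
\rho:=\E\|Y-\pi(Y)\|.
\]
The next result shows that the condition on the samples in Theorem~\ref{thm:main}$(ii)$ cannot be weakened.

\begin{proposition}[Necessity of a Common Cell]\label{prop:necessary}
Suppose that $\X$ has more than one point and that $y_1,\dots,y_N\in\R^n$ do not lie in a common cell. Then $\rho>0$, and there exist $w\in\R^n$ and a centered, finitely supported additive noise such that, for $U(t)=t$, $\W=\{w\}$, and $\X^\star$ sufficiently large,
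\[
\gn(\rho)<g^*(\rho)<\infty.
\]
Moreover, the samples have positive probability under this noise and a latent distribution on $\X$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:outside}.
\end{proof}

Dominance is restored for every dataset by enlarging the radius of the direct model. A bias in the noise is absorbed in the same way.

\begin{proposition}[Arbitrary Samples and Biased Noise]\label{prop:general}
Suppose that $\int x^\star\,d\Ob(x^\star\mid x)=x+b(x)$ with $\|b(x)\|\le\delta$ for all $x\in\X$. Then, for all samples and all $\varepsilon>0$,
\[
\gn(\varepsilon)\ge g^*(\varepsilon+\delta+2\rho).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:outside}.
\end{proof}

\begin{remark}
If $(w^*,\lambda^*)$ attains \eqref{eq:direct}, using the same pair at the larger radius gives $\gn(\varepsilon)\ge g^*(\varepsilon)-\lambda^*(\delta+2\rho)$. For $\rho=0$, this is the bound of \cite[Proposition~4.1]{HG}, now proved for the model.
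\end{remark}

\begin{remark}[Direct DRO on the Observation Space]
One may instead let $x$ range over $\X^\star$ in \eqref{eq:envelope}, which can only lower the direct value. Under mean-preserving noise, $\gn(\varepsilon)$ dominates this weaker baseline for all samples. Indeed, for the triple $(X,X^\star,Y)$ in the proof of Theorem~\ref{thm:main}, the modified envelope $h$ satisfies
\[
\E[h(Y)]\le\E[U(\langle w,X^\star\rangle)]+\lambda\varepsilon\le\E[U(\langle w,X\rangle)]+\lambda\varepsilon,
\]
by the choice $x=X^\star$ and Jensen's inequality given $X$.
\end{remark}

\section{Illustrative Examples}\label{sec:examples}
Take $\X=[0,4]$, $\X^\star=[-2,6]$, $\W=\{1\}$, and $U(t)=t$. Let the noise be additive and equal to $\pm2$ with equal probabilities. For $s\in(0,2]$, let the samples be $s-2$ and $s+2$. Then $\Fhat=T_\Ob(\delta_s)$ and $\rho=1-s/2$.

\textit{The Three Values.}
Every $\F\in\ball{\varepsilon}$ has a nonnegative mean within $\varepsilon$ of $s$, and the unit mass at $(s-\varepsilon)_+$ belongs to $\ball{\varepsilon}$. This determines $\gn$. The envelope \eqref{eq:envelope} takes the values $\lambda(2-s)$ and $(s+2)\min\{\lambda,1\}$ at the two samples. In the noisy-data program the cost is $\max\{|x-y|,2\}$, and the two values become $2\lambda$ and $2\lambda+s\min\{\lambda,1\}$. Maximizing over $\lambda$, we obtain
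\begin{align*}
\gn(\varepsilon)&=(s-\varepsilon)_+ &&\text{for }\varepsilon>0,\\
g^*(\varepsilon)&=(2-\varepsilon)_+ &&\text{for }\varepsilon\ge\rho,\\
\gp(\varepsilon)&=(2+s/2-\varepsilon)_+ &&\text{for }\varepsilon\ge2.
\end{align*}
The last two values are $+\infty$ at smaller radii.

\textit{Samples in the Latent Support.}
For $s=2$, both samples lie in $\X$, and Theorem~\ref{thm:main}$(ii)$ holds with equality. Yet $\gn(2)=0$ and $\gp(2)=1$. Thus the reformulation discussed in Remark~\ref{rem:gap} fails even for samples in $\X$.

\textit{A Sample outside the Latent Support.}
For $s=1$, the samples are $-1$ and $3$, and $\gn(1)=0<1=g^*(1)$. Thus dominance for the model is false without a condition on the samples. Furthermore, $\gn(\varepsilon)=g^*(\varepsilon+2\rho)$ for all $\varepsilon>0$. Taking $\varepsilon=1/2$ shows that the factor $2$ in Proposition~\ref{prop:general} cannot be reduced.

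\section{Conclusion}
The dominance of noisy-data DRO over direct DRO follows from the concavity of one envelope and one conditional expectation. The argument applies to the max-min model itself, and it reaches every dataset on which dominance holds for all mean-preserving noises, concave utilities, decision sets, and radii. In that argument, the box and the $\ell_1$-norm enter only through Lemma~\ref{lem:concave}. Identifying other supports and norms with a concave envelope would therefore extend the theorem at once.

\appendix
\section{Technical Proofs}

\subsection{Proofs in Section~\ref{sec:comparison}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
Let $z$ range over a cell $\prod_i I_i$, and parametrize $x\in\X$ as follows. If $I_i=[l_i,u_i]$, write
\[
x_i=(1-t_i)z_i+t_iv_i,\qquad t_i\in[0,1],\quad v_i\in\{l_i,u_i\},
\]
so that $|x_i-z_i|=t_i|v_i-z_i|$. Otherwise, use $x_i\in[l_i,u_i]$ itself as the parameter. For each $z$, the parameters produce exactly the points of $\X$. For fixed parameters, each $x_i-z_i$ is affine in $z$ and does not change sign on the cell, so both $x$ and $\|x-z\|$ are affine in $z$. Hence $h_{w,\lambda}(z)$ is an infimum of concave functions of $z$, and is concave.
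\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part $(i)$, as in \cite{HG}, Jensen's inequality gives $\int\|x^\star-y\|\,d\Ob(x^\star\mid x)\ge\|x-y\|$, and a larger cost in \eqref{eq:envelope} can only increase \eqref{eq:direct}.

For part $(ii)$, fix $w\in\W$, $\lambda\ge0$, and $\F\in\ball{\varepsilon}$; if this set is empty, there is nothing to prove. Draw $X\sim\F$, then $X^\star\sim\Ob(\cdot\mid X)$, and then $Y$ given $X^\star$ according to an optimal coupling of $T_\Ob(\F)$ and $\Fhat$. Thus $Y\sim\Fhat$ and $\E\|X^\star-Y\|\le\varepsilon$.

Set $M:=\E[Y\mid X]$. The noise is mean-preserving, so $X-M=\E[X^\star-Y\mid X]$, and Jensen's inequality gives $\E\|X-M\|\le\varepsilon$. Since $Y$ takes values in one cell, Lemma~\ref{lem:concave} and Jensen's inequality, followed by the choice $x=X$ in \eqref{eq:envelope}, yield
\begin{equation}\label{eq:chain}
\E[h_{w,\lambda}(Y)]\le\E[h_{w,\lambda}(M)]\le\E[U(\langle w,X\rangle)]+\lambda\,\E\|X-M\|.
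\end{equation}
Therefore $\E[h_{w,\lambda}(Y)]-\lambda\varepsilon\le\E^{\F}[U(\langle w,X\rangle)]$. Take the infimum over $\F$ and then the supremum over $w$ and $\lambda$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:outside}}\label{app:outside}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
The distance from $z$ to $\X$ is
\[
D(z):=\|z-\pi(z)\|=\sum_{i=1}^n\big((l_i-z_i)_++(z_i-u_i)_+\big).
\]
As the samples share no cell, two of them lie strictly on opposite sides of a hyperplane $z_i=l_i$ or $z_i=u_i$. Jensen's inequality is strict for the corresponding term, so $0\le D(\E Y)<\rho$. The set $\{x\in\X:\|x-\E Y\|<\rho\}$ is thus nonempty and relatively open in $\X$, hence infinite. Choose a point $x_0$ in it different from $m:=\E[\pi(Y)]$, and put $w:=m-x_0$.

We first compute the direct value. For $x\in\X$, we have $\|x-z\|=\|x-\pi(z)\|+D(z)$. Hence $h_{w,\lambda}(z)\le\langle w,\pi(z)\rangle+\lambda D(z)$, with equality when $\lambda\ge\max_i|w_i|$. Since $\E[D(Y)]=\rho$, it follows that $g^*(\rho)=\langle w,m\rangle$.

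Next, by a random choice independent of $Y$, let $E$ equal $Y-\E Y$ with probability $1-\eta$, and each of $\pm(Y-x_0)$ with probability $\eta/2$. Take the distribution of $E$ as the noise distribution. It is centered and finitely supported, and $x_0+E$ equals each sample with positive probability. For small $\eta>0$,
\[
d(T_\Ob(\delta_{x_0}),\Fhat)\le\E\|x_0+E-Y\|=(1-\eta)\|x_0-\E Y\|+\eta\,\E\|x_0-Y\|\le\rho.
\]
Thus $\delta_{x_0}\in\ball{\rho}$, and $\gn(\rho)\le\langle w,x_0\rangle=\langle w,m\rangle-\langle w,w\rangle<g^*(\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Take $w$, $\lambda$, $\F$, and $(X,X^\star,Y)$ as in the proof of Theorem~\ref{thm:main}, but set $M:=\E[\pi(Y)\mid X]$. Then $X-M=\E[X^\star-\pi(Y)\mid X]-b(X)$, so $\E\|X-M\|\le\varepsilon+\rho+\delta$. The envelope is $\lambda$-Lipschitz by the triangle inequality, and \eqref{eq:chain} applies to $\pi(Y)$, which takes values in the cell $\X$. Hence
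\[
\E[h_{w,\lambda}(Y)]\le\E[h_{w,\lambda}(\pi(Y))]+\lambda\rho\le\E^{\F}[U(\langle w,X\rangle)]+\lambda(\varepsilon+\delta+2\rho).
\]
Subtract the last term, take the infimum over $\F$, and then take the supremum over $w$ and $\lambda$.
\end{proof}

\end{document}
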